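\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}

\title{The price of a paradox-free literature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chikina and Pegden showed that when failures go unpublished and the level of interest in a hypothesis is uncertain, a published success can be evidence against the hypothesis. They concluded that significance thresholds should take account of how easily evidence could be improved. We ask what a journal must do to guarantee that nothing it publishes counts against the hypothesis, and how much can still be learned from such a journal.

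For normal tests and a broad class of priors on interest, we determine the answer. The most permissive threshold with this guarantee has critical value $\sqrt{\log t}+\delta/2+o(1)$ at time $t$, where $\delta$ is the standardized effect. It publishes $t^{1/2+o(1)}$ of the order $t$ studies conducted, and no threshold with the guarantee beats it by more than a bounded factor. A journal that is willing to reject results \emph{stronger} than some it accepts can keep the guarantee and raise both the number of publications and the log Bayes factor from $t^{1/2+o(1)}$ to $t^{1-o(1)}$. An exact integral test describes how much it can publish.
\end{abstract}

\section{Introduction}

A reader of the scientific literature sees the studies that succeeded and must guess how many were tried \cite{rosenthal,ioannidis}. A common response is to demand stronger results, through a smaller fixed significance level \cite{redefine} or a correction for the expected number of hidden attempts \cite{mm}. These proposals aim to make false positives rare.

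Chikina and Pegden \cite{cp} identified a different problem. A publication reveals that people are working on a hypothesis, and this makes the absence of better results more damaging. They proved that for a sufficiently overdispersed gamma prior on the level of interest, each weak success lowers the probability of the hypothesis. They call this the \emph{improvable evidence paradox}, and they show that it also affects barely significant $p$-values from studies of a single design. They propose that standards of evidence should respond to improvability, but in their theorems the standard for publication is fixed.

We ask which standards would remove the paradox. The problem is circular, since the meaning of a publication depends on what else would have been published. Once the paradoxical results are rejected, the weakest survivors can become paradoxical in their turn. We solve this problem for a literature that grows over time, and find a square-root law: \textbf{a journal that avoids the paradox by means of a significance threshold can publish only about the square root of the number of studies conducted.} Its readers still learn the truth, at a correspondingly slow rate. No overdispersion is needed, and the law holds for gamma, lognormal and Weibull priors with any parameters.

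Almost all of this loss comes from the use of a threshold. We construct a rule which publishes the very strongest results and the barely favorable ones, and rejects those in between. It is free of the paradox, and it comes within logarithmic factors of publishing everything. We also show that the exponents of these logarithms cannot be improved.

\section{A motivating illustration}

This section is informal, and nothing later depends on it.

An angling club wants to persuade visitors that its lake holds an unusually large breed of trout. It hangs photographs of big catches on a wall, and posts the minimum weight that was required in each season. Visitors do not know how many people fish there. A crowded wall could mean large trout, or it could mean many anglers.

Once the wall is crowded, visitors learn mainly from the margins by which the fish exceed the minimum. A fish that only just qualifies is what an ordinary, heavily fished lake would produce. To help the club's case, a new photograph has to beat a kind of average of what the wall has admitted so far. If the club raises the minimum to that average, then the average rises, and the minimum must be raised again. With $n$ photographs on the wall, only about one catch in $n$ turns out to qualify, so collecting them takes about $n^2$ catches.

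The club has another option. It can hang many photographs of fish that are just above the break-even weight. These barely move the average, and individually they say almost nothing about the breed. Together they tell visitors how often such fish are caught. Against this yardstick, the frequency of really large fish becomes informative, and the club can display a good many of those too. It must leave out the fish in between, which would drive the average up.

\section{The break-even point for evidence}

We first recall the calculation of \cite{cp}, in a form suited to our question. Each study of a hypothesis $H$ returns a $p$-value $\rho$. If $H$ is false, $\rho$ is uniform on $(0,1)$. If $H$ is true, it has a positive, continuous, strictly decreasing density $\ell$. Thus $\ell(\rho)$ is the likelihood ratio of the study taken alone, and $\gamma(\alpha)=\int_0^\alpha\ell$ is the power at level $\alpha$. Our main example is the one-sided \emph{normal test} with standardized effect $\delta>0$, for which
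\[
\ell(p)=e^{\delta z-\delta^2/2},\qquad z=\Phi^{-1}(1-p).
\]
Here $\Phi$ is the standard normal distribution function, and we write $\varphi$ for its density.

Suppose that studies are conducted at a rate $\cI$ which is gamma distributed with shape $\kappa$ and rate $\beta$, and that those with $\rho\le\alpha$ are published. If $\rho_1,\dots,\rho_n$ have appeared by time $t$, the Bayes factor in favor of $H$ is
\[
\tau^{-\kappa}\prod_{i=1}^n\frac{\ell(\rho_i)}{\tau},\qquad\text{where}\quad \tau=\frac{\beta+t\gamma(\alpha)}{\beta+t\alpha}.
\]
So a publication supports $H$ only if its likelihood ratio exceeds the \emph{break-even point} $\tau$. Barely significant results fall short of this once
\[
\frac t\beta>\frac{\ell(\alpha)-1}{\gamma(\alpha)-\alpha\ell(\alpha)},
\]
which is the limiting case of \cite[Theorem A.1]{cp}. For an exponential prior, $t/\beta$ is the expected number of studies. For a normal test with $\alpha=.05$, the right side is about $27$ at power $.2$, and about $2.6$ at power $.8$. A conventional threshold can thus become paradoxical very early.

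\section{Formal setting and the main result}

We add time and an editor to the model of \cite{cp}.
\begin{itemize}
\item The hypothesis $H$ is true with some probability in $(0,1)$. Independently, an interest level $\cI>0$ is drawn from a prior with finite variance.
\item Studies arrive as a Poisson process of rate $\cI$, and return independent $p$-values as above.
\item A study arriving at time $t$ with $p$-value $p$ is published with probability $\pi_t(p)$. The \emph{publication rule} $\pi$ may depend on the dates and $p$-values of earlier publications; formally, it is predictable with respect to this public record.
\item The reader knows the rule and sees only the public record.
\end{itemize}
A \emph{threshold rule} is one that publishes exactly the studies with $\rho\le\alpha_t$, for a level $\alpha_t$ that may depend on time and on the record.

Let $N_t$ be the number of publications by time $t$, and put
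\[
a_t=\int_0^1\pi_t(p)\,dp,\quad b_t=\int_0^1\pi_t(p)\ell(p)\,dp,\quad A_t=\int_0^ta_s\,ds,\quad B_t=\int_0^tb_s\,ds.
\]
Up to a common factor that depends only on the record, the likelihood of the record given $\cI$ is $\cI^{N_t}e^{-\cI A_t}$ if $H$ is false and $\cI^{N_t}e^{-\cI B_t}\prod_i\ell(\rho_i)$ if $H$ is true. Writing
\[
M_n(s)=\E\big[\cI^ne^{-s\cI}\big],\qquad m_n(s)=M_{n+1}(s)/M_n(s),
\]
the Bayes factor in favor of $H$ is therefore
\begin{equation}\label{eq.C}
C_t=\frac{M_{N_t}(B_t)}{M_{N_t}(A_t)}\prod_{i=1}^{N_t}\ell(\rho_i).
\end{equation}
A publication at time $t$ multiplies it by $\ell(\rho)/\tau_t$, where the break-even point is now
\[
\tau_t=\frac{x_t}{y_t},\qquad x_t=m_{N_{t-}}(A_t),\qquad y_t=m_{N_{t-}}(B_t).
\]
Here $x_t$ and $y_t$ are the reader's posterior means for $\cI$ on the suppositions that $H$ is false and true, respectively.

\begin{definition}
A publication rule is \emph{paradox-free} if $\pi_t(p)=0$ whenever $\ell(p)<\tau_t$, so that no publication lowers the posterior probability of $H$ when it appears.
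\end{definition}

For $\tau>0$, define
\[
q(\tau)=\big|\{p:\ell(p)>\tau\}\big|,\qquad \Psi(\tau)=\int_0^1(\ell(p)-\tau)^+dp=\gamma(q(\tau))-\tau q(\tau),
\]
and note that $\Psi'=-q$. A threshold rule is paradox-free exactly when $\alpha_t\le q(\tau_t)$. The \emph{break-even rule} takes $\alpha_t=q(\tau_t)$ at all times. It also describes a field without editors, in which investigators report a result precisely when it would not hurt the hypothesis and readers understand this.

We measure what is learned by the log Bayes factor in favor of the truth: $\Lambda_t=\log C_t$ if $H$ is true, and $\Lambda_t=-\log C_t$ if $H$ is false. If every study is published, $N_t$ and $\Lambda_t$ both grow linearly.

We call a prior \emph{regular} if it has finite variance and a positive, continuously differentiable density $f$ on $(0,\infty)$ such that, for some integer $K\ge1$,
\begin{equation}\label{eq.regular}
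-K(1+I^K)\le\frac{If'(I)}{f(I)}\le K(1+I^{-K})\qquad\text{for all }I>0.
\end{equation}
All gamma, lognormal, Weibull and half-normal distributions are regular, as are their finite mixtures. Finally, let
\[
F_\pm(t)=\sqrt t\,(\log t)^{1/4}\exp\Big(\pm\frac\delta2\sqrt{\log t}\Big).
\]

\begin{theorem}\label{t.main}
Consider a normal test and a regular prior. Let $F=F_+$ if $H$ is true and $F=F_-$ if $H$ is false. The following hold almost surely as $t\to\infty$.
\begin{enumerate}
\item[(a)] Under any paradox-free threshold rule, $N_t/F(t)$ is bounded and $\Lambda_t\le t^{1/2+o(1)}$.
\item[(b)] Under the break-even rule, $N_t/F(t)$ converges to a positive finite random limit, $\Lambda_t=t^{1/2+o(1)}$, and the critical value satisfies
\[
\Phi^{-1}(1-\alpha_t)=\sqrt{\log t}+\frac\delta2+o(1).
\]
\end{enumerate}
\end{theorem}
\noindent All proofs are in Section \ref{s.proofs}.

Up to $o(1)$, the critical value depends neither on the prior, nor on the actual level of interest, nor on whether $H$ is true. It corresponds to a significance level $t^{-1/2+o(1)}$. By comparison, a Bonferroni correction for the number of studies conducted would use a level of order $1/t$, and a critical value near $\sqrt{2\log t}$. Part (a) also shows that no fixed positive level is paradox-free for any regular prior, however small its variance.

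For the gamma priors of \cite{cp}, the problem has an exact solution for every test. The function $G(\theta)=\int_1^\theta\Psi(r)^{-2}dr$ maps $[1,\sup\ell)$ onto $[0,\infty)$, since $\Psi(r)\le\min(1,\sup\ell-r)$ there. Let $\theta(s)$ be its inverse, and put
\[
u(s)=\frac1{\Psi(\theta(s))},\qquad v(s)=\frac{\theta(s)}{\Psi(\theta(s))}.
\]

\begin{theorem}\label{t.gamma}
Consider any test and a gamma prior of rate $\beta$, and let $W=\beta\Psi(1)$. The break-even rule is the deterministic schedule $\alpha_t=q(\theta(t/W))$. Every paradox-free threshold rule satisfies
\[
\beta+A_t\le Wu(t/W),\qquad \beta+B_t\le Wv(t/W)\qquad\text{for all }t\ge0,
\]
with equality for the break-even rule. In particular, among these rules the break-even rule maximizes the expected number of publications at every time, whether $H$ is true or false.
\end{theorem}

\begin{remark}
The exponent $1/2$ is not special to normal tests. Since $\Psi$ decreases, $s\le u(s)v(s)$, and so $v(s)\ge\sqrt s$ for every test. Since $\theta'=u^{-2}$, we have $\int_0^\infty u^{-2}=\sup\ell-1$. Hence whenever the likelihood ratio is unbounded, $u(s)\le\sqrt s\log s$ for arbitrarily large $s$.
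\end{remark}

\section{More general publication rules}

It may seem that the break-even rule must be the best paradox-free rule of any kind, since it publishes everything it is allowed to. But accepting strong results raises the break-even point for all later studies. A journal can do far better by rationing them.

\begin{theorem}\label{t.general}
Consider a normal test and a regular prior.
\begin{enumerate}
\item[(a)] Under any paradox-free rule, almost surely,
\[
\int_1^\infty\frac{N_t}{t}\,\frac{dt}t<\infty
\qquad\text{and}\qquad
\int_1^\infty\Big(\frac{\Lambda_t^+}{t}\Big)^{\sigma}\frac{dt}t<\infty\quad\text{for all }\sigma\in(\tfrac12,1].
\]
\item[(b)] Let $h:[0,\infty)\to(0,1]$ be nonincreasing with $\int_1^\infty h(t)\,dt/t<\infty$. There is a paradox-free rule under which, almost surely,
\[
\liminf_{t\to\infty}\frac{N_t}{t\,h(t)}>0\qquad\text{and}\qquad\liminf_{t\to\infty}\frac{\Lambda_t}{t\,h(t)^2}>0.
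\]
\end{enumerate}
\end{theorem}

Thus a paradox-free journal can go on publishing a fraction of order at least $h(t)$ of all studies if and only if $\int^\infty h(t)\,dt/t$ converges. For each $\varepsilon>0$, a single rule achieves at least order $t/(\log t)^{1+\varepsilon}$ publications and at least order $t/(\log t)^{2+2\varepsilon}$ evidence. No rule can sustain order $t/\log t$ publications or order $t/(\log t)^{2-\varepsilon}$ evidence.

The rule in (b) is explicit. After a harmless adjustment of $h$, and with $q_t=q(\tau_t)$, it publishes a study when
\begin{equation}\label{eq.rule}
\gamma(\rho)\le h(t)^2q_t\qquad\text{or}\qquad(1-h(t))\,q_t\le\rho\le q_t.
\end{equation}
These are the two kinds of photograph in our illustration. Under this rule the break-even point stays bounded forever.

\section{Discussion and scope}

We do not offer \eqref{eq.rule} as editorial advice. Our results show that three natural wishes are incompatible: that every published success should support its hypothesis, that a stronger result should be publishable whenever a weaker one is, and that evidence should accumulate at nearly the rate at which research is done. Any two can be had together. Recording how many studies are attempted addresses the source of the conflict. If $\cI$ is known, then $\tau_t=1$ and the fixed level $q(1)$ is paradox-free.

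Some assumption on the prior is therefore needed. If $\cI$ is known to lie in $[I_0,I_1]$ with $I_0>0$, then $\tau_t\le I_1/I_0$, and again a fixed level suffices. A regular prior may be sharply concentrated, but it excludes no level of interest outright. As in \cite{cp}, we test against a single alternative, and interest is independent of the truth. We also do not let the rule depend on rejected studies.

The guarantee applies to each paper on the day it appears. Under a gamma prior and the break-even rule, \eqref{eq.C} reads $C_t=\tau_t^{-\kappa}\prod_i(\ell(\rho_i)/\tau_t)$, and $\tau_t\to\infty$ for a normal test. So each individual paper eventually becomes one without which the case for $H$ would look stronger, even when $H$ is true.

The closest earlier work is \cite{cp}, from which we take the model of uncertain interest and the paradox itself. Nissen et al.\ \cite{nissen} study the accumulation of selectively published results by readers who do not correct for selection. Frankel and Kasy \cite{fk} design publication rules to serve a decision maker. McCloskey and Michaillat \cite{mm} find critical values that anticipate the behavior they induce, with the aim of controlling Type I error. Skepticism about silence, when it is unclear whether there was anything to report, goes back to Dye \cite{dye}. Herrera and H\"orner \cite{hh} study social learning when agents arrive at a known rate and only one action is visible, and Anti\'c and Pei \cite{ap} find increasingly selective disclosure in a model of overlapping generations. In our setting it is uncertainty about the rate of studies that moves the threshold.

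The square-root law has a relative in sequential selection. Rules that accept a candidate who beats the average of those already accepted need roughly $k^2$ candidates to make $k$ selections, for a range of light-tailed distributions \cite{preater,kps}. There the rule is prescribed. Here a similar average arises from Bayes' rule (Lemma \ref{l.bar}), taken over the results that would have been published were $H$ false. The martingale argument in Lemma \ref{l.evidence} is the standard one for Hellinger processes \cite{js}.

\section{Proofs}\label{s.proofs}

All rules in this section are paradox-free. Statements about paths hold almost surely, and derivatives in $t$ are taken almost everywhere. Constants, including those in $O(\cdot)$, may depend on the path but not on $t$. We often drop the subscript $t$, and we write
\[
R_t=\frac{B_t}{A_t},\qquad \Delta_t=b_t-\tau_ta_t=\int_0^1\pi_t(p)\,(\ell(p)-\tau_t)\,dp\ \ge0.
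\]

The quantity $m_n(s)$ is nondecreasing in $n$, by Cauchy--Schwarz, and nonincreasing in $s$, since its derivative is minus a variance. Between publications,
\begin{equation}\label{eq.drift}
\frac{d}{dt}\log\frac{M_n(B_t)}{M_n(A_t)}=xa-yb=-y\Delta\le0.
\end{equation}
As $M_n$ is strictly decreasing, the inequality $A_t\le B_t$ is preserved on each such interval. It therefore always holds, and so $R_t\ge1$ and $\tau_t\ge1$.

We use two standard facts about point processes \cite{bremaud,js}. First, a counting process with a continuous compensator is bounded if and only if the compensator is, and otherwise their ratio tends to $1$. Given $\cI$ and the truth value of $H$, the compensator of $N$ is $\cI A$ or $\cI B$. Hence $A$ is bounded if $N$ is bounded, while if $N\to\infty$ then
\begin{equation}\label{eq.count}
N\sim\cI A\ \text{ if $H$ is false},\qquad N\sim\cI B\ \text{ if $H$ is true}.
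\end{equation}
In both cases of \eqref{eq.count}, $A=O(N)$ and $N=O(B)$.

Second, suppose that the marked points $(t_i,\rho_i)$ have intensity $\lambda_s(p)$, and that $g_s(p)>0$ is predictable with $g\lambda$ locally integrable. Then $\prod_{t_i\le t}g_{t_i}(\rho_i)\exp(-\int_0^t\int_0^1(g-1)\lambda)$ is a nonnegative local martingale, and so has bounded paths. That is,
\begin{equation}\label{eq.mart}
\sum_{t_i\le t}\log g_{t_i}(\rho_i)\le\int_0^t\!\!\int_0^1(g-1)\lambda\,dp\,ds+O(1).
\end{equation}

\subsection*{Gamma priors}

From $\theta'=\Psi(\theta)^2$ we get $u'=q(\theta)$ and $v'=\gamma(q(\theta))$, with $u(0)=v(0)=1/\Psi(1)$.

\begin{lemma}\label{l.compare}
Consider a paradox-free threshold rule, and constants $c\ge0$ and $W>0$. If $(c+A_t)\Psi(\tau_t)\le W$ for $t\ge t_0$, and $c+A_t\le Wu(t/W)$ holds at $t_0$, then it holds for all $t\ge t_0$. The same is true with $B_t$, $\Psi(\tau_t)/\tau_t$ and $v$ in place of $A_t$, $\Psi(\tau_t)$ and $u$.
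\end{lemma}
\begin{proof}
At any time when $c+A_t>Wu(t/W)$, we have $\Psi(\tau_t)<\Psi(\theta(t/W))$, and so $\tau_t>\theta(t/W)$. Then $a_t\le q(\tau_t)\le u'(t/W)$. The difference $c+A_t-Wu(t/W)$ is thus nonincreasing while it is positive, so it cannot become positive. The second claim follows in the same way from $b_t\le\gamma(q(\tau_t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.gamma}]
Here $m_n(s)=(n+\kappa)/(\beta+s)$. So $\tau=(\beta+B)/(\beta+A)$ and $\tau'=\Delta/(\beta+A)$, which gives
\[
\frac d{dt}\big[(\beta+A)\Psi(\tau)\big]=a\Psi(\tau)-q(\tau)\Delta.
\]
For a threshold rule, $\Delta=\gamma(a)-\tau a$. This is a concave function of $a\in[0,q(\tau)]$, with values $0$ and $\Psi(\tau)$ at the endpoints. Hence $q(\tau)\Delta\ge a\Psi(\tau)$, and
\[
(\beta+A)\Psi(\tau)=(\beta+B)\Psi(\tau)/\tau\le W,
\]
with equality for the break-even rule. Lemma \ref{l.compare} gives the two bounds. For the break-even rule, $\tau'=\Psi(\tau)^2/W$, so $\tau_t=\theta(t/W)$ and the bounds are equalities. Conversely, the formulas for $u'$ and $v'$ show that the stated schedule does satisfy $\alpha_t=q(\tau_t)$. Finally, $N_t$ has the same conditional mean as $\cI A_t$ if $H$ is false, and as $\cI B_t$ if $H$ is true.
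\end{proof}

\subsection*{Regular priors and normal tests}

From now on the prior is regular and the test is normal. The break-even rule and the rule \eqref{eq.rule} are then well defined. Indeed, between publications each specifies a differential equation for $(A,B)$ whose right side is bounded and locally Lipschitz in $(A,B)$. At the origin, this uses the finite variance of the prior.

We first show that the break-even point is close to $R$. This is the only place where \eqref{eq.regular} is used.

\begin{lemma}\label{l.bar}
On the event $N\to\infty$, we have $y=O(1)$, $1/x=O(1)$, and
\[
1-O(\tau^K/N)\le\frac\tau R\le1+O(1/N).
\]
In particular, $\tau\le2R$ eventually, and $|R-\tau|=O(R\tau^K/N)=O(R^{K+1}/A)$.
\end{lemma}
\begin{proof}
Fix $s>0$ and $j\ge K$. By \eqref{eq.regular}, the derivative of $I^{j+1}e^{-sI}f(I)$ is integrable on $(0,\infty)$. So this function has limits at $0$ and $\infty$, and they vanish because $f$ is integrable. Integrating the derivative and dividing by $M_j(s)$ gives
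\[
-K\Big(1+\frac{M_{j+K}(s)}{M_j(s)}\Big)\le s\,m_j(s)-(j+1)\le K\Big(1+\frac{M_{j-K}(s)}{M_j(s)}\Big).
\]
For $n\ge2K$, apply the left inequality with $j=n-K$ and the right with $j=n+K$. Since $m_j$ is nondecreasing in $j$, we have $M_n/M_{n-K}\le m_n^K\le M_{n+K}/M_n$, and we obtain
\begin{equation}\label{eq.mean}
-K\big(2+m_n(s)^K\big)\le s\,m_n(s)-(n+1)\le K\big(2+m_n(s)^{-K}\big).
\end{equation}
Take $n=N_{t-}$. If $x\le1$ then $Ax\ge n-3K$, and if $y\ge1$ then $By\le n+1+3K$. As $A=O(N)$ and $N=O(B)$, this shows that $1/x$ and $y$ are bounded. Consequently $x=\tau y$ and $1/y=\tau/x$ are both $O(\tau)$. Now \eqref{eq.mean} gives
\[
N-O(\tau^K)\le Ax\le N+O(1),\qquad N-O(1)\le By\le N+O(\tau^K),
\]
and the lemma follows from $\tau/R=Ax/(By)$.
\end{proof}

\begin{lemma}\label{l.evidence}
With $w=\ell(p)/\tau_s$, we have
\[
\int_0^t\!\!\int_0^1x\,\pi\,(\sqrt w-1)^2\,dp\,ds-O(1)\ \le\ \Lambda_t\ \le\ O\Big(1+\int_0^t\!\!\int_0^1\pi\,\ell\,(\ell-\tau)\,dp\,ds\Big).
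\]
\end{lemma}
\begin{proof}
By \eqref{eq.C} and \eqref{eq.drift}, $\log C_t=\sum\log w_i-\iint x\pi(w-1)$, where $w_i$ is the value of $w$ at the $i$th publication. Both the sum and the integral are nonnegative. Condition on the truth value of $H$, but not on $\cI$. The record then has intensity $x\pi$ if $H$ is false, and $y\pi\ell=x\pi w$ if $H$ is true.

The lower bound follows from \eqref{eq.mart}, with $g=w^{1/2}$ in the first case and $g=w^{-1/2}$ in the second. For the upper bound, we have $\Lambda_t\le\iint x\pi(w-1)$ in the first case. In the second, $g=w$ gives $\Lambda_t\le\iint x\pi w(w-1)+O(1)$. Both integrands are at most $y\pi\ell(\ell-\tau)$. Finally, $y$ is bounded, by Lemma \ref{l.bar} if $N\to\infty$, and otherwise because it is nonincreasing after the last publication.
\end{proof}

Next we collect what we need about the normal test. Put
\[
\mu(\tau)=\frac{\Psi(\tau)}{q(\tau)},\qquad\chi(\tau)=\tau+\mu(\tau)=\frac{\gamma(q(\tau))}{q(\tau)}.
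\]

\begin{lemma}\label{l.normal}
The following hold.
\begin{enumerate}
\item[(i)] As $\tau\to\infty$, $\chi(\tau)\sim\tau$, and $\Psi(\tau)$ and $|q'(\tau)|$ are $O(\tau^{-k})$ for every $k$.
\item[(ii)] On $[1,\infty)$, $1/\mu$ is bounded, $\chi$ is increasing, and $\chi$, $\log q$ and $\log\Psi$ are Lipschitz.
\item[(iii)] For $k\ge1$ and $0<\eta<1$, we have $\int_0^t\int_0^1\pi\ell^k\,dp\,ds=O(A_t^{1-\eta}t^\eta)$. In particular, $R=O((t/A)^\eta)$.
\item[(iv)] As $s\to\infty$, $\theta(s)\sim e^{\delta\sqrt{\log s}}$, $u(s)\sim\sqrt{2/\delta}\,F_-(s)$ and $v(s)\sim\sqrt{2/\delta}\,F_+(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau=e^{\delta z-\delta^2/2}$. Then $q=1-\Phi(z)\sim\varphi(z)/z$ and $-q'=\varphi(z)/(\delta\tau)$. Also
\[
\Psi(\tau)=\tau\varphi(z)\int_0^\infty(e^{\delta r}-1)e^{-zr-r^2/2}\,dr\sim\frac{\delta\tau\varphi(z)}{z^2},
\]
so $\mu\sim\delta\tau/z$. This gives (i). It also gives (ii), since $q'/q\to0$, $\Psi'/\Psi=-1/\mu\to0$, and $0<\chi'=-\mu q'/q\to1$. Part (iii) is H\"older's inequality, as all powers of $\ell$ are integrable.

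For (iv), the derivative of $\tau/(z\Psi^2)$ with respect to $\tau$ is
\[
\frac1{z\Psi^2}\Big(1-\frac1{\delta z}+\frac{2\tau}\mu\Big)\sim\frac2{\delta\Psi^2}.
\]
So at $\tau=\theta(s)$ we have $s\sim\delta\theta/(2z\Psi^2)=\delta uv/(2z)$. Taking logarithms, $\log s=(z-\delta/2)^2+O(\log z)$, and thus $z-\delta/2=\sqrt{\log s}+o(1)$. Hence $v/u=\theta\sim e^{\delta\sqrt{\log s}}$ and $uv\sim(2/\delta)s\sqrt{\log s}$.
\end{proof}

The last lemma ensures that our two rules never stop publishing.

\begin{lemma}\label{l.nostall}
Suppose that $b_t\le c\,\tau_ta_t$ and $a_t\ge h(t)q(\tau_t)$ for all $t$, where $c$ is a constant, $h\ge0$ and $\int_0^\infty h=\infty$. Then $N\to\infty$ and $A\to\infty$.
\end{lemma}
\begin{proof}
Suppose that $N$ stops at $n$, so that $A$ is bounded. From then on,
\[
-(\log M_n(B))'=yb\le c\,xa=-c\,(\log M_n(A))'.
\]
Thus $M_n(B)$ stays bounded away from $0$, and $B$ is bounded. Then $\tau$ is bounded and $q(\tau)$ is bounded away from $0$. This forces $A\to\infty$, a contradiction. So $N\to\infty$, and hence $B\to\infty$. Eventually $\tau\le2R$, so that $b/B\le2c\,a/A$, and therefore $A\to\infty$ as well.
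\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Work first on the event $N\to\infty$, and let $W_t=A_t\Psi(R_t)$. By concavity of $\gamma$, a threshold rule has $b=\gamma(a)\ge a\chi(\tau)$. Since $R'=(b-Ra)/A$,
\begin{equation}\label{eq.W}
(\log W_t)'=\frac{a\chi(R)-b}{A\mu(R)}\le\frac aA\cdot\frac{\chi(R)-\chi(\tau)}{\mu(R)},
\end{equation}
with equality for the break-even rule. By Lemma \ref{l.normal}(ii), the right side has absolute value $O(|R-\tau|\,a/A)$.

(a) Let $k=2K+2$ and $D=\sup_{r\ge1}r^k\Psi(r)<\infty$. Whenever $W_t>D$ we have $R^k<A$, and then $|R-\tau|=O(A^{-1/2})$ by Lemma \ref{l.bar}. So at these times $(\log W_t)'\le O(aA^{-3/2})$. Since $a=A'$, this bound is integrable at infinity, and $W_t$ is bounded.

We now pass from $R$ to $\tau$. At times when $\tau^k>N$, we have $N\Psi(\tau)\le D$. At large times when $\tau^k\le N$, Lemma \ref{l.bar} gives $R\le2\tau$ and $|R-\tau|=O(1)$. At those times $\Psi(\tau)=O(\Psi(R))$, and so
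\[
B\Psi(\tau)/\tau\le2A\Psi(\tau)=O(W_t)=O(1).
\]
Combining the two cases with \eqref{eq.count}, we see that $A\Psi(\tau)$ is bounded if $H$ is false, and $B\Psi(\tau)/\tau$ is bounded if $H$ is true. Apply Lemma \ref{l.compare} with $c=0$ and a large constant $W$. Since $F_\pm(t/W)\sim W^{-1/2}F_\pm(t)$, Lemma \ref{l.normal}(iv) gives $A=O(F_-)$ or $B=O(F_+)$, respectively. Thus $N=O(F)$, which is also trivially true when $N$ is bounded.

In all cases $A_t\le t^{1/2+o(1)}$. Lemma \ref{l.evidence} and Lemma \ref{l.normal}(iii), applied to $\ell^2$, now give $\Lambda_t\le t^{1/2+o(1)}$.

(b) For the break-even rule, $a=q(\tau)$ and $b=a\chi(\tau)=O(\tau a)$. So $N\to\infty$ and $A\to\infty$ by Lemma \ref{l.nostall}. We have
\[
(\log R)'=\frac aA\Big(\frac{\chi(\tau)}R-1\Big).
\]
Recall that $\tau\le(1+o(1))R$, and that $\chi$ is increasing with $\chi(r)\sim r$. For each $\eta>0$, the right side is therefore at most $\eta(\log A)'$ whenever $t$ and $R$ are both large enough. Hence $R=A^{o(1)}$, and $|R-\tau|=O(A^{-1/2})$ at all large times. By the equality in \eqref{eq.W}, $(\log W_t)'$ is absolutely integrable at infinity, so $W_t\to W_\infty\in(0,\infty)$.

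Since $R-\tau\to0$, Lemma \ref{l.normal}(ii) gives $q(\tau)\sim q(R)$ and $\chi(\tau)-R\sim\mu(R)$. Thus
\[
R'=\frac{q(\tau)(\chi(\tau)-R)}A\sim\frac{\Psi(R)}A\sim\frac{\Psi(R)^2}{W_\infty}.
\]
It follows that $s_t:=G(R_t)\sim t/W_\infty$. By definition,
\[
R_t=\theta(s_t),\qquad A_t=W_t\,u(s_t),\qquad B_t=W_t\,v(s_t).
\]
Lemma \ref{l.normal}(iv) and \eqref{eq.count} now give $N_t/F(t)\to\cI\sqrt{2W_\infty/\delta}$. They also give $\log\tau_t=\delta\sqrt{\log t}+o(1)$, which is the claim about the critical value $z_t=\delta^{-1}\log\tau_t+\delta/2$.

It remains to bound $\Lambda_t$ from below. The $p$-values whose test statistic exceeds $z_t+1/z_t$ make up a fraction tending to $1/e$ of the interval $(0,a_t)$, and for them $\sqrt w-1\ge\delta/(2z_t)$. As $x$ is bounded below, Lemma \ref{l.evidence} gives $\Lambda_t\ge cA_t/\log t-O(1)$ for some $c>0$, and this is $t^{1/2+o(1)}$.
\end{proof}

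\begin{proof}[Proof of Theorem \ref{t.general}]
(a) If $N$ is bounded then so is $A$, and $\Lambda_t\le t^{o(1)}$ by Lemmas \ref{l.evidence} and \ref{l.normal}(iii). So assume $N\to\infty$, and fix a large $t_0$. By Lemma \ref{l.bar},
\[
R'=\frac{\Delta+(\tau-R)a}A\ge\frac\Delta A-O\Big(\frac{R^{K+1}a}{A^2}\Big).
\]
Divide by $R^{K+1}$ and integrate. Since $R\ge1$, the integral of $R'/R^{K+1}$ over any interval is at most $1/K$. Hence
\begin{equation}\label{eq.budget}
\int_{t_0}^\infty\frac{\Delta}{AR^{K+1}}\,dt<\infty.
\end{equation}

We next bound the rate of publication in terms of $\Delta$. Let $r>0$. By Lemma \ref{l.normal}(i), the integral of $\ell$ over $\{p:\tau\le\ell(p)\le\tau+r\}$ is $\int_\tau^{\tau+r}s|q'(s)|\,ds\le cr\tau^{-K-1}$. Where $\ell>\tau+r$, we have $\ell\le(1+\tau/r)(\ell-\tau)$. Thus
\[
b\le cr\tau^{-K-1}+(1+\tau/r)\Delta.
\]
Taking the infimum over $r$ gives $b\le\Delta+2\sqrt{c\tau^{-K}\Delta}$. As $\Delta\le\Psi(\tau)=O(\tau^{-K})$, we conclude that $b^2=O(\tau^{-K}\Delta)$.

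By Lemma \ref{l.normal}(iii), $R=t^{o(1)}$. So at large times with $B_t\ge t^{2/3}$ we have $A_t\ge t^{2/3-o(1)}$, and Lemma \ref{l.bar} gives $\tau\ge R/2$. At such times
\[
\frac{b^2}B=O\Big(\frac\Delta{AR^{K+1}}\Big).
\]
By \eqref{eq.budget}, the function $Y_t=\max(\sqrt{B_t},t^{1/3})$ therefore has a square-integrable derivative on $(t_0,\infty)$. Hardy's inequality
\[
\int_{t_0}^\infty\Big(\frac{Y_t-Y_{t_0}}{t-t_0}\Big)^2dt\le4\int_{t_0}^\infty(Y_t')^2\,dt
\]
then shows that $\int_{t_0}^\infty B_t\,t^{-2}dt<\infty$. Since $N=O(B)$, this proves the first claim.

For the second, let $J_j=[2^j,2^{j+1}]$ for $j\ge j_0$, where $2^{j_0}\ge t_0$. We have shown that the numbers
\[
\varepsilon_j=2^{-j}B_{2^{j+1}}+\int_{J_j}\frac\Delta{AR^{K+1}}\,dt
\]
are summable. Choose $\eta\in(0,1)$ with $(2-\eta)(1-\eta)\ge1/\sigma$. On $J_j$, Lemma \ref{l.normal}(iii) gives $AR^{K+1}=O(A^{1-\eta}t^\eta)=O(2^j\varepsilon_j^{1-\eta})$. Hence $\int_{J_j}\Delta\,dt=O(2^j\varepsilon_j^{2-\eta})$. By H\"older's inequality for the measure $\pi(\ell-\tau)\,dp\,dt$,
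\[
\int_{J_j}\!\int_0^1\pi\ell(\ell-\tau)\,dp\,dt\le\Big(\int_{J_j}\Delta\,dt\Big)^{1-\eta}\Big(2^j\int_0^1\ell^{1+1/\eta}dp\Big)^\eta=O\big(2^j\varepsilon_j^{1/\sigma}\big).
\]
Since $\sigma\le1$, Lemma \ref{l.evidence} now gives, for $t\in J_j$,
\[
\Big(\frac{\Lambda_t^+}t\Big)^\sigma=O\Big(2^{-\sigma j}+\sum_{i=j_0}^j2^{-\sigma(j-i)}\varepsilon_i\Big).
\]
The right side is summable in $j$, as required.

(b) The hypothesis forces $h(t)\to0$. Replacing $h$ by $\min\{1/4,\max\{h,(1+t)^{-1/4}\}\}$ preserves the hypothesis and does not decrease $h$ at large times. So we may assume that $h\le1/4$ and $t\,h(t)^2\to\infty$.

Use the rule \eqref{eq.rule}. Since $\gamma(p)\ge p$, its two intervals are disjoint and lie in $(0,q_t]$. So the rule is paradox-free, and $a\ge hq_t$. We have $q_t\le q(1)<1/2$, and on $(0,1/2]$ the quantity $-d\log\ell/d\log p=\delta(1-\Phi(z))/\varphi(z)$ is bounded. Hence $\ell-\tau=O(h\tau)$ on the second interval. The first interval contributes at most $h^2q_t$ to $\Delta$, so
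\[
\Delta=O(h^2q_t\tau)=O(h\tau a).
\]
Lemma \ref{l.nostall} applies, and $N\to\infty$ and $A\to\infty$. By Lemma \ref{l.bar}, and because $A_t\le t$ implies $h(t)\le h(A_t)$,
\[
(\log R)'=\frac\Delta{AR}+\Big(\frac\tau R-1\Big)\frac aA\le O\Big(h(A)+\frac1A\Big)\frac aA.
\]
The right side is integrable at infinity, by the substitution $s=A_t$. So $R$ and $\tau$ are bounded, and $q_t\ge c$ for some $c>0$. Thus $A_t\ge c\,t\,h(t)$, and the claim about $N_t$ follows from $A=O(N)$.

Finally, the first interval in \eqref{eq.rule} shrinks to $0$ while $\tau$ stays bounded. Eventually $w\ge4$ on this interval, and so $(\sqrt w-1)^2\ge w/4$ there. Its contribution to the inner integral in the lower bound of Lemma \ref{l.evidence} is then at least $xh^2q_t/(4\tau)\ge c'h^2$, for some $c'>0$. Since $h$ is nonincreasing, $\Lambda_t\ge c't\,h(t)^2-O(1)$, which completes the proof.
\end{proof}

\end{document}
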